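# Superconvergence of Aggregated States in Optimal Control of Heterogeneous Systems with Dispersed Junction Times

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The subject of this paper is the accuracy with which Runge-Kutta discretizations reproduce the aggregated states of a control constrained heterogeneous system. Such a system consists of individual control systems, labelled by a parameter $p$, which interact through averages over the population. In applications these averages are often the quantities of main interest.

An optimal control typically has a corner at each *junction time*, where a constraint becomes active or inactive. Dontchev, Hager and Veliov [2] proved that suitable schemes with step $h$ nevertheless have error $O(h^2)$. Veliov [8] extended this estimate to heterogeneous systems and pointed out that the corners prevent a higher order in general. Higher orders are known for unconstrained problems [4], and for constrained ones whose solution is smooth inside every mesh interval [5]. The latter theory does not help here: if the junction times $\theta_k(p)$ vary with $p$, no common mesh contains them.

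We ask whether the second order barrier also holds for the aggregated states. It turns out that the variation of the junction times removes it. We suppose that the data are smooth, the control set is a simple polytope, and only states are aggregated. The reference solution is continuous and coercive, with finitely many regular interior junctions. For uniform meshes and exact integration in $p$ we prove the following.

- For a scheme of order three, the error of the aggregated states is $o(h^2)$ if $\nabla\theta_k\ne0$ almost everywhere. It is $O(h^{5/2})$ if the critical points of the $\theta_k$ are nondegenerate, and $O(h^3)$ if there are none.
- For a scheme of order four, such as the classical one, the error is $O(h^4)$ if the population density is smooth with compact support and the $\nabla\theta_k$ are nonzero and pairwise independent. The junctions need not be located.
- The exponents $5/2$, $3$ and $4$ are sharp, however high the order of the scheme. Two parallel junctions can reduce the order from four to three.

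Related averaging effects are known for integrands with kinks [3] and for randomized Runge-Kutta methods [6]. Here the scheme is deterministic and unmodified, and the averaging comes from the population. To our knowledge no estimate beyond the second order of [8] was available for the aggregated states.

Section 2 gives the model and the suppositions. Section 3 introduces the discretization, and Section 4 expands the error made at a junction. This expansion contains a non-polynomial expression in the coefficients of the scheme, which does not vanish even for the two-stage Gauss method. In Section 5 we show that its contributions to the state and adjoint equations cancel, and we prove the error estimates. Section 6 shows their sharpness. Section 7 adds a quadrature rule for a scalar parameter.

## 2 The Model and the Junction Conditions

Let $P\subset\mathbf R^d$ be compact and convex with nonempty interior. Let $\varrho$ be a Lipschitz probability density on $P$, positive in the interior. Put $Ma=\int_Pa(p)\varrho(p)\,dp$ and $\Omega=[0,T]\times P$. We consider the problem

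$$\min\int_0^T M L(x(t,\cdot),y(t),u(t,\cdot))\,dt,\tag{1}$$

$$\dot x(t,p)=f(x(t,p),y(t),u(t,p)),\quad x(0,p)=x_0(p),\quad y(t)=Mg(x(t,\cdot)),\quad u(t,p)\in U.\tag{2}$$

This is the case of the model in [8] where $g$ depends on the state only. A terminal cost can be rewritten as an integral before discretizing. We include $t$ and $p$ among the components of $x$, so the data may depend on them.

Denote $z=(x,\xi)$, $w=(y,\eta)$, $\zeta=(z,w)$ and $H(\zeta,u)=L+\xi\cdot f+\eta\cdot g$. The optimality system of [8] becomes

$$\dot x=H_\xi,\quad -\dot\xi=H_x,\quad y=MH_\eta,\quad \eta=MH_y,\quad 0\in H_u+N_U(u),\tag{3}$$

with $x(0,\cdot)=x_0$ and $\xi(T,\cdot)=0$. Here $N_U$ is the normal cone.

*Suppositions* (in force throughout):

**(A1)** $f,g,L,x_0$ are $C^\infty$. The set $U$ is compact and defined by finitely many affine inequalities. At each point of $U$ the active ones have linearly independent gradients.

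**(A2)** (*Coercivity*) System (3) has a solution $(\hat\zeta,\hat u)$, continuous on $\Omega$. Let $Q$ be the Hessian form of $H$ in $(x,y,u)$ along it. There is $c_0>0$ such that

$$\int_0^T MQ(\Delta x,\Delta y,\Delta u)\,dt\ge c_0\int_0^TM|\Delta u|^2dt$$

for all bounded solutions of the linearized equations (2) with $\Delta x(0,\cdot)=0$.

**(A3)** (*Regular junctions*) The points of $\Omega$ at which an active constraint has zero multiplier form the graphs of continuous functions $0<\theta_1(p)<\dots<\theta_J(p)<T$. At each such point exactly one constraint has this property, and the one-sided time derivatives of $\hat u$ differ.

We set $\theta_0=0$, $\theta_{J+1}=T$ and $\Omega_k=\{\theta_k(p)\le t\le\theta_{k+1}(p)\}$. The jump of a function $a$ at $t=\theta_k(p)$ is denoted by $[a]_k$.

Apply (A2) to $\Delta u(t)\mathbf 1_B(p)$, where $B$ is a small ball. Then $\Delta y$, and also $\Delta x$ outside $B$, are $O(M\mathbf 1_B)$. Dividing by $M\mathbf 1_B$ and shrinking $B$ gives *individual coercivity*: for every $p$, the inequality in (A2) holds without $M$ and with $\Delta y$ set to zero. Concentrating $\Delta u$ in time gives $H_{uu}\ge c_0I$.

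Hence, for $\zeta$ near $\hat\zeta(\Omega)$, the inclusion in (3) has a unique solution $u(\zeta)$ near the corresponding value of $\hat u$. It is Lipschitz and independent of $\eta$. The function $\mathcal H(\zeta)=H(\zeta,u(\zeta))$ has gradient $H_\zeta$ and is smooth away from the junctions.

Near a junction, treat the constraints with positive multipliers as equalities, and fix the value $e$ of the degenerate constraint $e\le 0$. The local minimum of $H$ is then smooth in $(\zeta,e)$ and strongly convex in $e$. So it equals $\mathcal H^0(\zeta)+\frac12\kappa(\zeta,e)(e-e_0(\zeta))^2$ with smooth $\mathcal H^0$, $e_0$ and $\kappa>0$. Minimizing over $e\le0$ gives

$$\mathcal H=\mathcal H^0+\tfrac12(\sigma_k)_+^2,\qquad \sigma_k=\kappa(\cdot,0)^{1/2}e_0,$$

where $\sigma_k$ depends only on $(z,y)$. Along $\hat\zeta$ the derivative $\dot\sigma_k$ is continuous, and the last condition in (A3) means that $\dot\sigma_k\ne0$ at $\theta_k$.

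Put $v=\nabla\mathcal H(\hat\zeta)$ and $A=\nabla^2\mathcal H(\hat\zeta)$, taking right limits at the junctions. Subscripts on these and similar vectors and matrices denote blocks. We have $A_{\eta w}=0$ and

$$[A]_k=\operatorname{sign}(\dot\sigma_k)\nabla\sigma_k\nabla\sigma_k^\top,\qquad[\dot v]_k=|\dot\sigma_k|\nabla\sigma_k.\tag{4}$$

If $\zeta^1,\zeta^2$ lie within a small distance $\delta$ of $\hat\zeta(t,p)$, then

$$|\nabla\mathcal H(\zeta^1)-\nabla\mathcal H(\zeta^2)-A(t,p)(\zeta^1-\zeta^2)|\le C(\delta+\mathbf 1_\delta(t,p))\,|\zeta^1-\zeta^2|,\tag{5}$$

where $\mathbf 1_\delta$ is the indicator of $\{\min_k|t-\theta_k(p)|\le C\delta\}$.

By (3), $\hat\eta$, $v$, $\partial_t\hat z$ and $\partial_t\hat y$ are Lipschitz in $t$. Since $\dot v=A\,\partial_t\hat\zeta$ and $A_{y\eta}=0$, we find successively that $\dot v_y$, $\partial_t\hat\eta=M\dot v_y$ and $\dot v$ have bounded variation in $t$, uniformly in $p$. Differentiating once more, we obtain the measures

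$$d\dot v\simeq\sum_k[\dot v]_k\delta_{\theta_k}+A_{\zeta\eta}\,d(\partial_t\hat\eta),\qquad d(\partial_t\hat\eta)\simeq M\sum_k[\dot v_y]_k\delta_{\theta_k}.\tag{6}$$

Here $\simeq$ means equality up to a density of uniformly bounded variation.

Define $Va(t)=\int_0^ta$, $V^*a(t)=\int_t^Ta$ and

$$\mathcal Va_z=(Va_\xi,V^*a_x),\qquad\mathcal Ta=(\mathcal Va_z,Ma_\eta,Ma_y).$$

With $z^0=(x_0,0)$ and $\zeta^0=(z^0,0)$, system (3) reads $\zeta=\zeta^0+\mathcal T\nabla\mathcal H(\zeta)$. All operators act on bounded Borel functions with the supremum norm.

**Lemma 1** *(a) The operator $S_p=I-\mathcal VA_{zz}(\cdot,p)$ on functions of $t$ is invertible, and $S_p^{-1}$ is Lipschitz in $p$. The functions $\hat z$ and $\theta_k$ are $C^{1,1}$.*

*(b) The operator $I-\mathcal TA$ on functions of $(t,p)$ is invertible.*

**Proof.** For a variation $\Delta\zeta$ put $\Delta u=u'(\hat\zeta)\Delta\zeta$ and $a=A\Delta\zeta$. Away from the junctions, $\Delta u$ is parallel to the active face of $U$, and the variation of $H_u$ is orthogonal to this face. Therefore

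$$Q(\Delta x,\Delta y,\Delta u)=a_x\cdot\Delta x-a_\xi\cdot\Delta\xi+a_y\cdot\Delta y-a_\eta\cdot\Delta\eta.\tag{7}$$

(a) If $S_p\Delta z=0$ and $\Delta w=0$, the right-hand side is $-\frac d{dt}(\Delta\xi\cdot\Delta x)$, whose integral is zero. Individual coercivity gives $\Delta u=0$, and then $\Delta z=0$. As $\mathcal VA_{zz}$ is compact, $S_p$ is invertible. The map $p\mapsto A(\cdot,p)\in L_1$ is continuous, hence so is $S_p^{-1}$.

For $\Delta z=\hat z(\cdot,p')-\hat z(\cdot,p)$, estimate (5) gives $S_p\Delta z=z^0(p')-z^0(p)+O(\|\Delta z\|^2)$. Thus $\partial_p\hat z=S_p^{-1}\partial_pz^0$, and $\theta_k\in C^1$ by the implicit function theorem. Consequently $A(\cdot,p)\in L_1$ and $S_p^{-1}$ are Lipschitz in $p$. This gives $\hat z,\theta_k\in C^{1,1}$.

(b) Let $\Delta\zeta=\mathcal TA\Delta\zeta$. The last two terms in (7) cancel under $M$, so (A2) gives $\Delta u=0$ a.e. The remaining state and adjoint equations are homogeneous Volterra equations, whence $\Delta w=0$ a.e. By (a), $\Delta z=0$ everywhere, and then $\Delta w=0$ everywhere.

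The $w$-equations can be solved explicitly as $\Delta w=W\Delta z$, where

$$\Delta y=M(A_{\eta z}\Delta z),\qquad\Delta\eta=M(A_{yz}\Delta z+A_{yy}\Delta y).$$

This reduces $I-\mathcal TA$ to $S-\mathcal VA_{zw}W$, where $S$ acts as $S_p$ for each $p$. The second term maps bounded sets to equicontinuous sets on $\Omega$, and the Fredholm alternative applies. Q.E.D.

## 3 Runge-Kutta Discretization

Consider a scheme with coefficients $a_{j\nu}$, weights $b_j>0$ and nodes $c_j=\sum_\nu a_{j\nu}\in[0,1]$. We say that it is *of order three* if

$$\sum_jb_ja_{j\nu}=b_\nu(1-c_\nu)\ \text{ for all }\nu,\qquad\sum b_j=1,\quad\sum b_jc_j=\tfrac12,\quad\sum b_jc_j^2=\tfrac13,$$

and *of order four* if in addition

$$\sum b_jc_j^3=\tfrac14,\qquad\sum b_jc_ja_{j\nu}c_\nu=\tfrac18.$$

For positive weights these identities follow from Hager's order conditions for unconstrained problems [4]. The classical four-stage scheme and the Gauss schemes with at least two stages satisfy all of them. Unless stated otherwise, the scheme is of order three.

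Let $h=T/N$, $t_i=ih$ and $t_{ij}=t_i+c_jh$. Functions of $t$ are regarded as arrays by sampling at the $t_{ij}$. Define

$$(e,e')_h=h\sum_{i,j}b_je_{ij}\cdot e'_{ij},\qquad(V_he)_{ij}=h\sum_{i'<i}\sum_\nu b_\nu e_{i'\nu}+h\sum_\nu a_{j\nu}e_{i\nu}.$$

Let $V_h^*$ be the adjoint of $V_h$ for this scalar product, and form $\mathcal V_h$, $\mathcal T_h$ as before. Then $\mathcal T_h$ is symmetric for $\langle\cdot,\cdot\rangle_h=M(\cdot,\cdot)_h$. The same brackets without the subscript refer to exact time integration.

The discrete problem is to minimize $\langle1,L(x,y,u)\rangle_h$ over arrays satisfying $x=x_0+V_hf(x,y,u)$, $y=Mg(x)$ and $u_{ij}(p)\in U$. As in [2, 8], each stage has its own control. For controls near $\hat u$, the optimality system for the array $Z$ of stage values of $\zeta$ is

$$Z=\zeta^0+\mathcal T_h\nabla\mathcal H(Z).\tag{8}$$

The nodal values $z_n=(x_n,\xi_n)$ are

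$$x_n=x_0+h\sum_{i<n}\sum_jb_j\mathcal H_\xi(Z_{ij}),\qquad\xi_n=h\sum_{i\ge n}\sum_jb_j\mathcal H_x(Z_{ij}).\tag{9}$$

We shall use the local defects

$$q_i(e)=h\sum_jb_je(t_{ij})-\int_{t_i}^{t_{i+1}}e\,dt,\qquad q_{ij}(e)=h\sum_\nu a_{j\nu}e(t_{i\nu})-\int_{t_i}^{t_{ij}}e\,dt.$$

They satisfy

$$(V_he-Ve)_{ij}=\sum_{i'<i}q_{i'}(e)+q_{ij}(e).\tag{10}$$

This is $O(h)$ if $e$ has bounded variation, and $O(h^2)$ if $\dot e$ does.

The reflection $t\mapsto T-t$ turns $V_h^*$ into the operator $V_h$ of the *adjoint scheme*

$$a^*_{j\nu}=b_\nu a_{\nu j}/b_j,\qquad b_j^*=b_j,\qquad c_j^*=1-c_j.$$

Substitution shows that it satisfies the same order conditions. Thus the same bounds hold for $V_h^*-V^*$.

The next lemma is the counterpart of the second order estimates in [2, 8].

**Lemma 2** *There is $\delta_0>0$ such that, for small $h$, equation (8) has exactly one solution with $\|Z-\hat\zeta\|\le\delta_0$. It satisfies $\|Z-\hat\zeta\|+\max_n\|z_n-\hat z(t_n,\cdot)\|\le Ch^2$.*

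**Proof.** Eliminating $y$ and then $\eta$ reduces (8) to $z=z^0+\mathcal V_hG(z)$. The linearization of $G$ is $G'=A_{zz}+A_{zw}W$, and we write $G_h'$ for its sampled version.

Following [2], split each mesh interval into parts of lengths $hb_j$ and identify arrays with step functions. Then $\mathcal V_h$ extends to an integral operator with values in the step functions. Its kernel is bounded and differs from that of $\mathcal V$ only on the diagonal mesh squares. Since $A(\cdot,p)$ has uniformly bounded variation, $\|\mathcal V_hG_h'-\mathcal VG'\|=O(h)$. By Lemma 1, $I-\mathcal V_hG_h'$ has a uniformly bounded inverse, and this inverse preserves step functions.

By (5), $\mathcal V_h(G-G_h')$ has Lipschitz constant $O(\delta_0+h)$ on the $\delta_0$-ball around $\hat z$. The residual of $\hat z$ is $\mathcal V_hv_z-\mathcal Vv_z=O(h^2)$. The contraction principle and (9) give the claim. Q.E.D.

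## 4 The Error Made at a Junction

Let $K$ be the 1-periodic extension of the Peano kernel

$$K(s)=\sum_jb_j(c_j-s)_+-\tfrac12(1-s)^2,\qquad0\le s\le1.$$

It is Lipschitz, vanishes at the integers and has mean zero. It is not identically zero, because $K''=-1$ between the nodes. For a scheme of order four, $\int_0^1sK(s)\,ds=0$ as well. We also need the number

$$\omega=\tfrac12\sum_{j,\nu}b_ja_{j\nu}(c_\nu-c_j)_+^2.$$

In this section $\chi,m,v$ are arbitrary bounded vector functions of $t$, and $\chi$ is constant on each mesh interval. At an endpoint of an interval, a stage uses the value of $\chi$ on its own interval. Put

$$\begin{aligned}B_h(\psi,v)&=(\chi,v)_h-(\chi,v)+(m,V_hv-Vv)_h&&\text{for }\psi=\chi+V^*m,\\ B_h^*(\psi,v)&=(\chi,v)_h-(\chi,v)+(m,V_h^*v-V^*v)_h&&\text{for }\psi=\chi+Vm.\end{aligned}$$

**Lemma 3** *(a) If $v$ is Lipschitz and $m$, $\dot v$ have bounded variation, then both $B_h$ and $B_h^*$ have the form*

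$$h^2\int_0^TK(t/h)\,\psi\cdot d\dot v+O(h^3).$$

*(b) Let the scheme be of order four, and let no $\theta_k$ be a mesh point or a stage time. Let $v$ be continuous and piecewise $C^4$ with breaks at the $\theta_k$. Let $m$ be piecewise $C^{1,1}$ with breaks at the $\theta_k$ and at one mesh point. Then*

$$B_h=\sum_k\Big(h^2\psi(\theta_k)\cdot[\dot v]_kK(\tfrac{\theta_k}h)+h^3\Lambda_k(\tfrac{\theta_k}h)\Big)-h^3\sum_{k<l}[\dot v]_k\cdot[m]_lK(\tfrac{\theta_k}h)K'(\tfrac{\theta_l}h)+O(h^4).$$

*Here $\Lambda_k$ is a finite linear combination of bounded 1-periodic functions that depend only on the scheme. Its coefficients are products of one-sided values of $\psi,m,\dot v,\ddot v$ at $\theta_k$, and its mean is $-\omega[m]_k\cdot[\dot v]_k$. The same holds for $B_h^*$, with $k>l$ in the last sum and with mean $+\omega[m]_k\cdot[\dot v]_k$.*

*The remainders depend only on the indicated norms and on the gaps between the $\theta_k$.*

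**Proof.** By (10) and a change in the order of summation,

$$B_h=\sum_i\lambda_i+\sum_{i'<i}q_i(m)\cdot q_{i'}(v),\qquad\lambda_i=\psi(t_{i+1}-)\cdot q_i(v)+h\sum_jb_jm(t_{ij})\cdot q_{ij}(v).\tag{11}$$

Let $\gamma_j(s)=\sum_\nu a_{j\nu}(c_\nu-s)_+-\frac12(c_j-s)_+^2$. Order three gives the first of the identities

$$\sum b_j\gamma_j(0)=0,\qquad\sum b_jc_j\gamma_j(0)=0,\qquad\sum b_j\int_0^1\gamma_j=0,\tag{12}$$

and order four gives the other two.

(a) Denote by $\operatorname{osc}_i$ the oscillation on the $i$-th interval. We have

$$q_i(v)=h^2\int_{t_i}^{t_{i+1}}K(t/h)\,d\dot v,\qquad q_{ij}(v)=h^2\gamma_j(0)\dot v(t_i+)+O(h^2\operatorname{osc}_i\dot v),$$

and $q_i(m)=O(h\operatorname{osc}_im)$. The double sum in (11) is therefore $O(h^3)$. By (12), the second term of $\lambda_i$ is $O(h^3(\operatorname{osc}_im+\operatorname{osc}_i\dot v))$. Replacing $\psi(t_{i+1}-)$ by $\psi(t)$ under the integral costs $O(h^3)$ in total.

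(b) On an interval without a junction, $q_i(v)=O(h^5)$, $q_i(m)=O(h^3)$ and

$$q_{ij}(v)=h^2\dot v(t_i)\gamma_j(0)+h^3\ddot v(t_i)\int_0^1\gamma_j+O(h^4).$$

Expanding $m$ to first order and using (12), we get $\lambda_i=O(h^5)$.

Now let $\theta_k=t_i+sh$ with $0<s<1$. Omit the index $k$ and denote one-sided values by superscripts $\pm$. Taylor expansion on the two sides gives

$$\begin{aligned}q_i(v)&=h^2[\dot v]K(s)+h^3[\ddot v]\int_s^1K+O(h^4),\qquad q_i(m)=-h[m]K'(s)+O(h^2),\\ q_{ij}(v)&=h^2\big(\dot v^-\gamma_j(0)+[\dot v]\gamma_j(s)\big)+O(h^3).\end{aligned}$$

This yields the stated double sum. It also yields $\lambda_i=h^2\psi(\theta)\cdot[\dot v]K(s)+h^3\Lambda(s)+O(h^4)$, where

$$\begin{aligned}\Lambda(s)={}&\psi(\theta)\cdot[\ddot v]\int_s^1K-m^+\cdot[\dot v](1-s)K(s)\\&+\sum_jb_j\big(m^-+[m]\mathbf 1_{s<c_j}\big)\cdot\big(\dot v^-\gamma_j(0)+[\dot v]\gamma_j(s)\big).\end{aligned}$$

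By (12) and the moment conditions on $K$, all terms have mean zero except the one with coefficient $[m]\cdot[\dot v]$. For that term,

$$\sum_jb_j\int_0^{c_j}\gamma_j=-\sum_jb_j\int_{c_j}^1\gamma_j=-\omega.$$

The claims for $B_h^*$ follow by reflecting time. The adjoint scheme has $K^*(1-s)=K(s)$ and

$$\omega^*=\tfrac12\sum b_\nu a_{\nu j}(c_j-c_\nu)_+^2=\omega.$$

Reflection preserves $[\dot v]$ and changes the sign of $[m]$. Q.E.D.

## 5 Error Analysis for the Aggregated States

Fix a scalar $C^\infty$ function $\varphi(z)$ and a mesh point $\tau=t_n$. We estimate

$$\mathcal E_n=M\varphi(z_n)-M\varphi(\hat z(t_n,\cdot)).$$

Taking the components of $g$ for $\varphi$ gives the error in $y(t_n)$. All constants below are independent of $h$, $n$ and $p$, and $h$ is sufficiently small. Again $v=\nabla\mathcal H(\hat\zeta)$.

We weight the residual with a dual solution, as is customary for functionals of the error (see [1]). Define

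$$\chi_x=\varphi_\xi(\hat z(\tau,p))\mathbf 1_{t>\tau},\qquad\chi_\xi=\varphi_x(\hat z(\tau,p))\mathbf 1_{t<\tau},\qquad\chi_w=0,$$

and let

$$\psi=\chi+\mathcal TA\psi,\qquad m=A\psi.$$

At $t=\tau$ we keep both one-sided values of $\chi$ and the two resulting values of $\psi$ and $m$. Each stage uses those of its own interval.

By Lemma 1, $\psi$ is uniformly bounded, and

$$\psi^0:=\psi_z-\chi_z=\mathcal Vm_z=S_p^{-1}\mathcal V(A_{zz}\chi_z+A_{zw}\psi_w)\tag{13}$$

is uniformly Lipschitz on $\Omega$. Since $\psi_w=W\psi_z$, the function $\psi_y$ is Lipschitz on each side of $\tau$, and $\psi$, $m$ have uniformly bounded variation in $t$.

Put

$$E=Z-\hat\zeta,\qquad D=\nabla\mathcal H(Z)-v,\qquad R=D-AE,\qquad r=\mathcal T_hv-\mathcal Tv.$$

Then $r_w=0$ and $E=r+\mathcal T_hD$. By Lemma 2 and (5),

$$|D|\le Ch^2,\qquad|R|\le Ch^2(h^2+\mathbf 1_{Ch^2}).\tag{14}$$

For any bounded array $\Psi$ let $\operatorname{res}\Psi=\chi+\mathcal T_hA\Psi-\Psi$. The symmetry of $\mathcal T_h$ gives

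$$\langle\chi,D\rangle_h=\langle\Psi,AE+R\rangle_h-\langle A\Psi,E-r\rangle_h+\langle\operatorname{res}\Psi,D\rangle_h.$$

By (9) and Lemma 2, $\mathcal E_n=\langle\chi,v+D\rangle_h-\langle\chi,v\rangle+O(h^4)$. As $A$ is symmetric, we obtain

$$\mathcal E_n=M\big(B_h(\psi_\xi,v_\xi)+B_h^*(\psi_x,v_x)\big)+\langle A(\Psi-\psi),r\rangle_h+\langle\Psi,R\rangle_h+\langle\operatorname{res}\Psi,D\rangle_h+O(h^4).\tag{15}$$

Here $\psi_\xi=\chi_\xi+V^*m_x$ and $\psi_x=\chi_x+Vm_\xi$.

**Theorem 1** *Let (A1)–(A3) hold and let the scheme be of order three. Then*

$$\mathcal E_n=h^2\sum_kM\big(\alpha_kK(\theta_k/h)\big)+O(h^3),\qquad\alpha_k(p)=[\dot v]_k\cdot\psi(\theta_k(p),p).\tag{16}$$

*Moreover, $\max_n|\mathcal E_n|$ is*

*(i) $o(h^2)$ if every $\nabla\theta_k$ is nonzero almost everywhere;*

*(ii) $O(h^{5/2})$ if $|\nabla\theta_k(p)|\ge c\operatorname{dist}(p,F)$ for all $k$ and $p$, with $c>0$ and a finite set $F$;*

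*(iii) $O(h^3)$ if no $\nabla\theta_k$ vanishes on $P$.*

**Proof.** Take $\Psi=\psi$ in (15). Then $\operatorname{res}\psi=\mathcal T_hm-\mathcal Tm=O(h)$. For each $p$, the indicator in (14) is nonzero at a bounded number of stages. So the terms containing $R$ and $D$ are $O(h^3)$, and Lemma 3(a) gives

$$\mathcal E_n=h^2M\int_0^TK(t/h)\,\psi_z\cdot d\dot v_z+O(h^3).$$

Insert (6). The densities of bounded variation contribute $O(h)$ to the integral, because $K$ has a bounded primitive. Since $M(A_{\eta z}\psi_z)=\psi_y$ and $[\dot v_\eta]_k=0$, the other terms give (16).

Omit the index $k$. The function $\alpha$ is uniformly Lipschitz on $\{\theta<\tau\}$ and on $\{\theta>\tau\}$. The periodic function $K_1(s)=\int_0^sK$ vanishes at the integers, so $\alpha K_1(\theta/h)$ is Lipschitz on $P$. With $\Gamma=h+|\nabla\theta|^2$ we have

$$K(\theta/h)=\frac h\Gamma K(\theta/h)+h\,\frac{\nabla\theta}\Gamma\cdot\nabla\big(K_1(\theta/h)\big).$$

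Since $\theta\in C^{1,1}$, integration by parts gives

$$|M(\alpha K(\theta/h))|\le Ch\Big(\int_P\Gamma^{-1}dp+\int_{\partial P}\Gamma^{-1/2}dS\Big).$$

In case (i) this tends to zero by dominated convergence. It is $O(h^{1/2})$ in case (ii) and $O(h)$ in case (iii). Q.E.D.

To go beyond order three we need the following condition.

*Dispersion.* The density $\varrho$, extended by zero, is $C^\infty$ on $\mathbf R^d$, and no $\nabla\theta_k$ vanishes on $P$.

We call a function *piecewise Lipschitz* if, on each set $\Omega_k\cap\{t<\tau\}$ and $\Omega_k\cap\{t>\tau\}$, it agrees (apart from its junction values) with a function of uniformly bounded Lipschitz norm.

**Lemma 4** *Under Dispersion:*

*(a) $\hat w$ and $\theta_k$ are $C^\infty$, and $\hat z$ is $C^\infty$ on each $\Omega_k$;*

*(b) $\psi$, $m$ and $\dot m$ are piecewise Lipschitz;*

*(c) on each of the sets $\{\theta_k<\tau\}$ and $\{\theta_k>\tau\}$, the function $\psi_z(\theta_k(p),p)$ agrees with a Lipschitz function on $P$ whose gradient has bounded variation, with uniform bounds.*

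**Proof.** If $a$ and $\dot a$ are continuous on each $\Omega_k$, then

$$\frac d{dt}Ma=M\dot a+\sum_k\int_{\{\theta_k=t\}}[a]_k\frac{\varrho\,dS}{|\nabla\theta_k|}.\tag{17}$$

We treat the surface integrals by a partition of unity and local coordinates whose first component is $\theta_k$. The boundary of $P$ plays no role, since $\varrho\in C^\infty(\mathbf R^d)$. It follows by induction that, if $\theta_k\in C^\ell$ with $\ell\ge1$, then $M$ maps piecewise $C^\ell$ functions to $C^\ell$ functions.

(a) The level sets of $\theta_k$ are null, so $\hat w\in C^1$. Suppose $\hat w\in C^\ell$. With $\hat w$ fixed, the shooting map $(\xi(0),p)\mapsto\xi(T)$ is locally a composition of $C^\ell$ flows and transversal hitting times. The vector field is continuous across the junctions, so the derivative in $\xi(0)$ is given by the linearized equation. It is nonsingular by Lemma 1(a).

By the implicit function theorem, $\theta_k\in C^\ell$, and $\hat z$, $\partial_t\hat z$ are $C^\ell$ on each $\Omega_k$. Then

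$$\partial_t\hat y=M(A_{\eta z}\partial_t\hat z),\qquad\partial_t\hat\eta=M(A_{yz}\partial_t\hat z+A_{yy}\partial_t\hat y)$$

are $C^\ell$. Hence $\hat w\in C^{\ell+1}$.

(b) If $a$ is piecewise Lipschitz, then $Ma$ is Lipschitz on each side of $\tau$. Starting from (13), we see successively that $\psi_y$, $\psi_\eta$, $m$ and $\dot\psi_z=(m_\xi,-m_x)$ are piecewise Lipschitz. On each side of $\tau$, apply (17) to $A_{\eta z}\psi_z$ and then to $A_{yz}\psi_z+A_{yy}\psi_y$. This shows that $\dot\psi_y$ and $\dot\psi_\eta$, and therefore $\dot m$, are piecewise Lipschitz.

(c) Both values of $\chi_z$ are uniformly $C^{1,1}$ in $p$. By (a), the fundamental matrix of the individual linearized equation is smooth on each $\Omega_l$. Variation of constants in (13) therefore expresses $\psi^0(\theta_k(p),p)$ as a finite sum of terms

$$\beta_0(p)\int_{\theta_l(p)}^{\theta_{l+1}(p)}\beta(t,p)e(t)\,dt.$$

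Here $\beta_0\in C^{1,1}$, $\beta$ is smooth, and $e$ is a component of $\psi_w$ or the indicator of one side of $\tau$. The gradient of such a term consists of Lipschitz functions and of Lipschitz multiples of $e(\theta_l)$ and $e(\theta_{l+1})$. These have uniformly bounded variation, because $e$ is Lipschitz on each side of $\tau$ and the sets $\{\theta_l<\tau\}$ have uniformly bounded perimeter. Q.E.D.

**Lemma 5** *Suppose Dispersion. Let $\Theta$ be bounded and 1-periodic with mean zero, and let $a$ range over a bounded set of $BV(P)$.*

*(a) $M(a\,\Theta(\theta_k/h))=O(h)$.*

*(b) If $\nabla\theta_k$ and $\nabla\theta_l$ are linearly independent on $P$, then (a) remains true when $a$ is multiplied by any Borel function of $\theta_l$ bounded by a fixed constant.*

*(c) If the scheme is of order four and $\nabla a$ is also bounded in $BV(P)$, then $M(a\mathbf 1_{\theta_k<\tau}K(\theta_k/h))=O(h^2)$. The same holds with $\mathbf 1_{\theta_k>\tau}$.*

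**Proof.** Use a partition of unity and coordinates with first component $\theta_k$. In case (b), take $\theta_l$ as the second component. Integrate by parts in the first variable, once in (a) and (b), and twice in (c). The function $\Theta$ has a bounded primitive. The functions $K(s)\mathbf 1_{s<n}$ and $K(s)\mathbf 1_{s>n}$ have bounded second primitives, since $n$ is an integer and $\int_0^1K=\int_0^1sK=0$. Q.E.D.

We can now prove the main result.

**Theorem 2** *Let (A1)–(A3) and Dispersion hold, and let the scheme be of order four. Then*

$$\mathcal E_n=h^3\sum_{k\ne l}M\big(\alpha_{kl}K(\theta_k/h)K'(\theta_l/h)\big)+O(h^4),\tag{18}$$

*with $\alpha_{kl}$ uniformly bounded in $BV(P)$. If $J=1$, or if the vectors $\nabla\theta_k(p)$ are pairwise linearly independent for every $p\in P$, then*

$$\max_n|\mathcal E_n|\le Ch^4.$$

*If $d=1$ and $\theta_k'\theta_l''-\theta_k''\theta_l'\ne0$ on $P$ for all $k\ne l$, then $\max_n|\mathcal E_n|\le Ch^{7/2}$.*

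**Proof.** We discard the null set of those $p$ for which a junction is a mesh point or a stage time.

*The first term of (15).* Lemma 3(b) applies by Lemma 4. By Lemmas 4(c) and 5(c), the terms with factor $h^2$ have average $O(h^4)$.

At the $k$-th junction, the sum of the two functions $\Lambda_k$ coming from $B_h$ and $B_h^*$ has mean

$$\omega\big([m_\xi]_k\cdot[\dot v_x]_k-[m_x]_k\cdot[\dot v_\xi]_k\big).\tag{19}$$

By (4), both $[m]_k=[A]_k\psi$ and $[\dot v]_k$ are multiples of $\nabla\sigma_k$. Hence (19) vanishes. We may therefore subtract from each periodic function in this sum its mean, without changing the sum. The coefficients are bounded in $BV(P)$, so these terms contribute $O(h^4)$ by Lemma 5(a). The remaining terms have the form (18).

*The choice of $\Psi$.* Put

$$\beta_l=\big([m_\xi]_l\mathbf 1_{t>\theta_l},\,[m_x]_l\mathbf 1_{t<\theta_l}\big),\qquad e_l=S_p^{-1}\beta_l,\qquad\Psi=\psi-h\sum_lK'(\theta_l/h)\,(e_l,0).$$

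The difference $e_l-\beta_l=\mathcal VA_{zz}e_l=S_p^{-1}\mathcal VA_{zz}\beta_l$ is uniformly Lipschitz in $(t,p)$ on $\{\theta_l<\tau\}$ and on $\{\theta_l>\tau\}$. Hence $A_{\zeta z}e_l$ has uniformly bounded variation in $t$ for fixed $p$, and in $p$ for fixed $t$.

By (10), its reflected version, and the expansion of $q_i(m)$ in the proof of Lemma 3,

$$(\operatorname{res}\psi)_z=-h\sum_lK'(\theta_l/h)\beta_l+O(h^2)$$

outside the $J$ mesh intervals that contain junctions. Also $e_l-\mathcal V_hA_{zz}e_l=\beta_l+O(h)$. Thus $(\operatorname{res}\Psi)_z$ is $O(h^2)$ outside these intervals and $O(h)$ inside them.

The $w$-components of $\operatorname{res}\Psi$ are, up to their order, those of $-h\sum_lM(K'(\theta_l/h)A_{wz}e_l)$. They are $O(h^2)$ by Lemma 5(a). With (14) we conclude that $\langle\operatorname{res}\Psi,D\rangle_h=O(h^4)$.

*The other terms.* Dispersion gives $M\mathbf 1_{Ch^2}(t,\cdot)=O(h^2)$ for every $t$. So $\langle\Psi,R\rangle_h=O(h^4)$ by (14).

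Finally, apply Lemma 3(a) with $\chi=0$ and with $A_{zz}e_l$ in place of $m_z$. As $v$ is piecewise smooth, we get

$$\langle A(\Psi-\psi),r\rangle_h=-h^3\sum_{k,l}M\Big((e_l-\beta_l)(\theta_k)\cdot[\dot v_z]_k\,K(\theta_k/h)K'(\theta_l/h)\Big)+O(h^4).$$

The function $KK'=\frac12(K^2)'$ has mean zero, so the terms with $k=l$ are $O(h^4)$ by Lemma 5(a). This proves (18). The fourth order estimate follows from Lemma 5(b).

For the last claim, expand $K$ and $K'$ in their boundedly convergent Fourier series. The coefficients are $O(\ell_1^{-2})$ and $O(|\ell_2|^{-1})$, with $\ell_1,\ell_2\ne0$. Van der Corput's lemma [7, Ch. VIII, §1] gives $|\int_Pae^{i\lambda\Phi}dp|\le C\lambda^{-1/2}\|a\|_{BV}$ for $\lambda\ge1$, provided $\Phi$ is bounded in $C^3$ and $|\Phi'|+|\Phi''|\ge c>0$. By supposition this applies uniformly to $\Phi=(\ell_1\theta_k+\ell_2\theta_l)/|(\ell_1,\ell_2)|$. Each average in (18) is thus at most $Ch^{1/2}\sum\ell_1^{-2}|\ell_2|^{-3/2}$. Q.E.D.

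**Remark 1** For the two-stage Gauss scheme, $\omega=\frac1{12}\big(\frac14-\frac{\sqrt3}6\big)\ne0$. No additional order condition $\omega=0$ is needed, because (19) is the symplectic product of two parallel vectors. This is where the origin of (3) in an optimization problem is essential.

## 6 Sharpness of the Estimates

We say that the exponent $\gamma$ is *attained* if $\limsup_{N\to\infty}h^{-\gamma}\max_n|\mathcal E_n|>0$ for some problem satisfying (A1)–(A3) and some $\varphi$.

**Theorem 3** *(a) There is a problem with $d=J=1$, satisfying (A1)–(A3) and Dispersion, with the following property. For every Runge-Kutta scheme with positive weights there is $c>0$ such that, on every time mesh with $N$ steps common to all $p$,*

$$|Mg(x_N)-\hat y(T)|\ge cN^{-4},\qquad\big(M|x_N-\hat x(T,\cdot)|^2\big)^{1/2}\ge cN^{-2}.$$

*(b) For every scheme of order three, the exponent $2$ is attained with a constant junction time. The exponents $5/2$ and $3$ are attained in cases (ii) and (iii) of Theorem 1.*

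*(c) For every scheme of order four, the exponent $3$ is attained under Dispersion with $d=1$ and $J=2$.*

**Proof.** For (a) and (b) take $T=1$, $U=[0,1]$ and

$$\dot x=u,\qquad x_0=0,\qquad L=\tfrac12(u-t+\theta(p))^2,$$

with a smooth $\theta:P\to(0,1)$. Then $\hat u=(t-\theta)_+$, and (A1)–(A3) hold. The discrete controls are the projections of $t_{ij}-\theta(p)$ on $U$.

(a) Let $P=[\frac14,\frac34]$ with a density as in Dispersion, $\theta(p)=p$, and $g=(x-\frac12(1-p)^2)^2$. Then $\hat y(1)=0$ and $Mg(x_N)=M|x_N-\hat x(1,\cdot)|^2$. The function $x_N(p)$ is piecewise affine with $O(N)$ pieces. On an interval of length $\ell$, the squared $L_2$-distance from $\frac12(1-p)^2$ to the affine functions is $\ell^5/720$. Summing over the pieces in $[\frac13,\frac23]$ and using Jensen's inequality gives both bounds.

(b) Take $\varphi=x$ and a uniform density. Then $\mathcal E_N=h^2MK(N\theta)$ exactly. For an irrational constant $\theta$, the numbers $N\theta$ are dense modulo one, so the exponent $2$ is attained.

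For $P=[-1,1]$ and $\theta=\theta_*+p^2/4$, with irrational $\theta_*\in(0,\frac12)$, we obtain

$$\mathcal E_N=h^{5/2}\int_0^\infty K(N\theta_*+s)s^{-1/2}ds+O(h^3).$$

The integral is a continuous periodic function of $N\theta_*$. Its Fourier coefficients are nonzero multiples of those of $K$, so it does not vanish identically.

For $P=[p_1,p_2]\subset(0,1)$ and $\theta=p$,

$$\mathcal E_N=h^3\,\frac{K_1(Np_2)-K_1(Np_1)}{p_2-p_1}.$$

If $1,p_1,p_2$ are rationally independent, Kronecker's theorem shows that the exponent $3$ is attained.

(c) Let $T=1$, $U=[0,1]^2$ and $P=[0.2,0.3]$ with a density as in Dispersion. Fix an irrational $\vartheta$ near $\frac12$, and put $\theta_1=p$, $\theta_2=p+\vartheta$. Choose smooth functions $\kappa_1,\kappa_2\ge0$ of $t$, supported in $(0,\frac12)$ and $(\frac12,1)$ respectively, with $\kappa_k=1$ near $\theta_k(P)$. Define $\bar u_k(p)$ by $\int_0^1\kappa_k\big((t-\theta_k)_+-\bar u_k\big)dt=0$. Consider

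$$\dot x=\kappa_1(u_1-\bar u_1),\qquad x_0=0,\qquad L=\tfrac12\sum_k(u_k-t+\theta_k)^2-\lambda\kappa_2x(u_2-\bar u_2).$$

The controls $\hat u_k=(t-\theta_k)_+$ solve (3), with $\hat x=0$ for $t\ge\frac12$ and $\hat\xi=0$ for $t\le\frac12$. For small $\lambda>0$, (A1)–(A3) and Dispersion hold.

Let $N=2n$. All stage states in the second half of the horizon equal $x_n$, and all stage adjoints in the first half equal $\xi_n$. Therefore

$$x_n=\big(\kappa_1,(t-\theta_1-\kappa_1\xi_n)_+-\bar u_1\big)_h,\qquad\xi_n=-\lambda\big(\kappa_2,(t-\theta_2+\lambda\kappa_2x_n)_+-\bar u_2\big)_h.$$

Both are $O(h^2)$ by Lemma 2. Each integrand has one kink, near which it is piecewise affine. With $I_k(p)=\int_{\theta_k}^1\kappa_k^2\,dt$ we get

$$x_n+I_1\xi_n=h^2K\big((p+\xi_n)/h\big)+O(h^4),\qquad\xi_n+\lambda^2I_2x_n=-\lambda h^2K(\theta_2/h)+O(h^3).$$

Hence

$$\xi_n=-h^2\,\frac{\lambda K(\theta_2/h)+\lambda^2I_2K(p/h)}{1-\lambda^2I_1I_2}+O(h^3).$$

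Take $\varphi=x+I_1(p)\xi$ and expand $K((p+\xi_n)/h)$ to first order in $\xi_n/h$. The remainder is $O(h^2)$, except on a set of $p$ of measure $O(h)$, where it is $O(h)$. Lemma 5 now gives

$$\mathcal E_n=-\lambda h^3M\big((1-\lambda^2I_1I_2)^{-1}\big)\int_0^1K'(s)K(s+N\vartheta)\,ds+O(h^4).$$

As a function of the shift, the last integral has derivative $\int_0^1(K')^2>0$ at zero. The shifts $2n\vartheta$ are dense modulo one. Q.E.D.

## 7 Discretization of the Parameter

As in [8], let now $d=1$. Let $M_\varepsilon a$ be the result of applying to $a\varrho$ a fixed composite quadrature rule with step $\varepsilon$. We suppose that the rule has positive weights and is exact for affine functions. Replace $M$ by $M_\varepsilon$ in (8). Restricted to the quadrature nodes, the resulting equation is the optimality system of a finite-dimensional problem.

**Proposition 1** *Let (A1)–(A3) hold with $d=1$, $\varrho\in C^{1,1}(P)$ and $\theta_k'\ne0$ on $P$, and let the scheme be of order three. For small $h$ and $\varepsilon$ the modified equation has a unique solution near $\hat\zeta$. Its nodal values satisfy*

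$$|M_\varepsilon\varphi(z_n^\varepsilon)-M\varphi(\hat z(t_n,\cdot))|\le|\mathcal E_n|+C\varepsilon^2,$$

*with $C$ independent of $h$, $\varepsilon$ and $n$.*

**Proof.** We have $M_\varepsilon a-Ma=O(\varepsilon)$ if $a$ has bounded variation, and $O(\varepsilon^2)$ if $a'$ does. The operator $\mathcal C=S^{-1}\mathcal VA_{zw}$ maps bounded functions of $t$ to functions that are Lipschitz in $p$. Also, $A(t,\cdot)$ has uniformly bounded variation. Hence $\|(W_\varepsilon-W)\mathcal C\|=O(\varepsilon)$, where $W_\varepsilon$ is formed with $M_\varepsilon$.

By Lemma 1, $I-\mathcal CW$ is invertible, and so is $I-W\mathcal C$. Therefore $I-W_\varepsilon\mathcal C$ and $I-\mathcal CW_\varepsilon$ have uniformly bounded inverses. The contraction argument of Lemma 2 thus applies uniformly in $\varepsilon$.

It remains to show that $\partial_p\nabla\mathcal H(Z_{ij}(p))$ has uniformly bounded variation, where $Z$ solves (8). Then the residual of $Z$ in the modified equation and $(M_\varepsilon-M)\varphi(z_n)$ are both $O(\varepsilon^2)$.

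Subtract the equations for $Z_z(p)$ and $Z_z(p')$, and use (5) and Lemma 2. This shows that $Z_z$ is uniformly Lipschitz in $p$, with $\partial_pZ_z=\partial_p\hat z+O(h)$ a.e. A stage can meet the $k$-th junction surface only on the interval where $|t_{ij}-\theta_k(p)|\le Ch^2$. There

$$\partial_p\sigma_k(Z_{ij}(p))=-\dot\sigma_k\theta_k'+O(h)$$

has a fixed sign. So each stage meets each surface at most once, and there are $O(N)$ such crossings in all.

Between the crossings, the implicit function theorem bounds $\partial_p^2Z_z$ uniformly. Each crossing changes the linearized individual operator, and hence $\partial_pZ_z$, by $O(h)$. Thus $\partial_pZ_{ij}$ has uniformly bounded variation. So has $\nabla^2\mathcal H(Z_{ij})$, which jumps at most $J$ times. Q.E.D.

With one junction and under the suppositions of Theorem 2, the fully discrete aggregated states therefore have error $O(h^4+\varepsilon^2)$. For accuracy $\delta$ it suffices to use $O(\delta^{-3/4})$ unknowns, whereas the second order estimate of [8] asks for $O(\delta^{-1})$. By Theorem 3(a), the individual trajectories do not in general share this gain. Aggregates that depend on the control, and junction surfaces that reach $t=0$ or $t=T$, are not covered by our proofs.
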